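\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\dsimplex}{\Delta_{\bR}^{\cD}}
\newcommand{\otilde}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sweep}{\mathrm{sweep}}
\newcommand{\sparsify}{\mathrm{sparsify}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\gap}{gap}

\title{On Rounding Profile Maximum Likelihood in a Single Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
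Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} proved that the likelihood of a profile of $n$ samples with $k$ distinct frequencies can be efficiently maximized over a geometric grid $\bR$ of probabilities, up to a factor $\exp(-O(\min(k,|\bR|)\log n))$. We give a short proof of this theorem, with a deterministic algorithm that meets their running time bound. We relax the problem to fitting a Poisson mixture. The Poisson likelihood is unimodal, so the rates that explain a given frequency form an interval. This allows the mixture to be rounded in one pass over its rates, moving less than one unit of mass at each step.
\end{abstract}

\section{Introduction}

The \emph{profile} of $n$ independent samples from a discrete distribution is the multiset of observed frequencies. A \emph{profile maximum likelihood} (PML) distribution \cite{OSSVZ04} is one under which this multiset is most likely. Acharya, Das, Orlitsky and Suresh \cite{ADOS17} showed that plugging it into a symmetric property, such as entropy or support size, gives a sample optimal estimator for errors $\epsilon\gg n^{-1/4}$. Han and Shiragur \cite{HS21} extended the range to $\epsilon\gg n^{-1/3}$.

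Polynomial time algorithms approximate the PML objective within the factors $\exp(-\otilde(n^{2/3}))$ \cite{CSS19}, $\exp(-O(\sqrt n\log n))$ \cite{ACSS21} and $\exp(-O(k\log n))$ \cite{ACSS20}, where $k$ counts the distinct frequencies. The range $\epsilon\gg n^{-1/3}$ was reached by \cite{CJSS22}. Their main theorem replaces $k$ by $\min(k,|\bR|)$ when the competing distributions are built from a grid $\bR$. Its proof rounds a fractional assignment of domain elements to probability values. It uses several nested procedures based on a swap operation, followed by the rounding procedure of \cite{ACSS21} and a second discretization. This raises a question:
\begin{center}
\emph{Can the fractional assignment be rounded directly, without leaving the grid?}
\end{center}

We show that it can. Call a probability value admissible for an element if it explains the frequency of that element at most polynomially worse than the fractional solution does. Moving a unit of mass to admissible values costs $O(\log n)$ in log-likelihood. After Poissonization, the admissible values of each element form an interval. We can therefore visit the values in increasing order and fill each one up to an integer, using mass taken from later values.

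\paragraph{Organization:} Section~\ref{sec:results} states the theorem and compares the two proofs. Section~\ref{sec:convex} sets up the relaxation, Section~\ref{sec:alg} gives the algorithm and the rounding, and Section~\ref{sec:proof} proves the theorem. Two standard ingredients are proved in the appendix.

\subsection{Preliminaries}

\paragraph{General notation:} We write $[N]=\{1,\dots,N\}$ and $\per$ for the permanent. Logarithms are natural, $0^0=1$, and terms of the form $0\log(\cdot)$ vanish. The notation $\otilde$ hides powers of $\log n$, and all constants are absolute. Running times count operations on real numbers. An output vector is given by listing its values and their multiplicities.

\paragraph{Profiles:} A profile $\phi$ of length $n$ over a domain $\cD$ consists of distinct frequencies $m_1,\dots,m_k\ge1$ and the numbers $\phi_1,\dots,\phi_k\ge1$ of elements having them. Since $\sum_j m_j\phi_j=n$, we have $k^2\le 2n$. We write $\PP(\bp,\phi)$ for the probability that $n$ independent samples from $\bp$ have profile $\phi$.

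\paragraph{Probability discretization:} For $\alpha>0$ put $\rho=1+n^{-\alpha}$ and
\[
\bR=\bR_{n,\alpha}=\{1\}\cup\Big\{\frac{\rho^i}{2n^2}\ \Big|\ i\in\Z_{\ge0},\ \rho^i\le 2n^2\Big\},\qquad d=\min(k,|\bR|).
\]
The set $\dsimplex$ of \emph{discrete pseudo-distributions} consists of the vectors $\bq\in\R_{\ge0}^{\cD}$ with $0<\|\bq\|_1\le1$ whose nonzero entries lie in $\bR$. Such a vector has at most $N=\min(|\cD|,2n^2)$ nonzero entries. As labels do not matter, we take the domain to be $[N]$.

\section{Results}\label{sec:results}

We prove the main result of \cite{CJSS22}, their Theorem~2.3, in the following form.

\begin{theorem}[Approximate PML with respect to $\bR$]\label{thm:main}
There is a deterministic algorithm which, for every $\alpha>0$ and every profile $\phi$ of length $n$ with $k$ distinct frequencies, finds $\bq'\in\dsimplex$, where $\bR=\bR_{n,\alpha}$, with
\[
\PP\Big(\frac{\bq'}{\|\bq'\|_1},\phi\Big)\ge\exp\big(-O(\min(k,|\bR|)\log n)\big)\cdot\max_{\bq\in\dsimplex}\PP\Big(\frac{\bq}{\|\bq\|_1},\phi\Big).
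\]
Its running time is $\otilde\big(|\bR|+\frac{n}{\min(k,|\bR|)}\min(|\bR|,n/k)\,k^2\big)$.
\end{theorem}

The time bound in \cite{CJSS22} is $\otilde\big(|\bR|+\frac nd(\min(|\bR|,n/k)k^\omega+dk^2)\big)$, where $\omega\ge2$ is the exponent of matrix multiplication. The bound above is never larger.

\paragraph{Applications:} For $\alpha=1/3$, the output satisfies the hypothesis of the competitive bound \cite[Theorem~2.2]{CJSS22}, which is implicit in \cite{HS21}. The efficient sample optimal estimators for $\epsilon\gg n^{-1/3}$ follow exactly as in \cite{CJSS22}, and we do not repeat that statistical argument.

\paragraph{Comparison to the earlier proof:} The rounding in \cite{CJSS22} is analyzed in Appendices C, D, E and G of that paper and in \cite[Lemma~6.13]{ACSS21}. It creates new probability values, which their Appendix~F returns to the grid. Lemmas~\ref{lem:round} and~\ref{lem:sweep} below replace all of this. Their proof also imports the bound of \cite{ACSS21} on permanents of low nonnegative rank, the solver of \cite{CSS19}, and the sparsification of \cite{ACSS20}. For the mixture relaxation each of these steps has a short proof, which we include. Beyond classical inequalities and the theorems of Gauss--Lucas and Hurwitz, we quote only the textbook iteration bound for Newton's method.

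\paragraph{Other related work:} Our relaxation is the nonparametric maximum likelihood estimator of Kiefer and Wolfowitz \cite{KW56} for Poisson mixtures. Han, Niles-Weed, Shen and Wu \cite[Appendix~D]{HNSW25} have already related it to PML as a convex relaxation, and Ma and Yang \cite{MY25} use it, unrounded, to estimate symmetric properties. Bounding the profile likelihood from both sides through permanents is the approach of \cite{ACSS21}. Lemma~\ref{lem:upper} is a variant of their upper bound, and Lemma~\ref{lem:lower} is the lower bound they use. Rounding probabilities down and removing tiny ones goes back to \cite{CSS19}. Sparsification is Carath\'eodory's argument, as in \cite{Lin83,ACSS20}, and interior point methods were applied to mixture likelihoods in \cite{KM14}. Our contribution is the rounding of Section~\ref{sec:sweep} and the resulting proof.

\section{Convex relaxation of PML}\label{sec:convex}

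Here we express the profile likelihood as a permanent and compare it with a mixture likelihood.

\paragraph{Notation:} Let $m_0=0$ and $\phi_0=N-\sum_{j\ge1}\phi_j$. Let $f_1,\dots,f_N$ list each $m_j$ exactly $\phi_j$ times, so that $\sum_t f_t=n$. For a \emph{rate} $r\ge0$ put $A(r,m)=e^{-r}r^m$. For $\lambda\in\R_{\ge0}^N$ let $M(\lambda)$ be the $N\times N$ matrix with entries $A(\lambda_x,f_t)$.

Summing over the ways of assigning the frequencies to the elements gives $\PP(\bp,\phi)=c_\phi\per[\bp_x^{f_t}]_{x,t}$, where $c_\phi=n!/(\prod_t f_t!\prod_{j=0}^k\phi_j!)$. Scaling rows and columns, we obtain
\begin{equation}\label{eq:poisson}
c_\phi\per M(\lambda)=e^{-S}S^n\,\PP(\lambda/S,\phi)\qquad\text{whenever }S=\|\lambda\|_1>0 .
\end{equation}
The factor $e^{-S}S^n$ is largest at $S=n$, so the relaxation needs no constraint on the sum of the rates.

A \emph{weighting} $a$ assigns nonnegative weights $a(r)$, of total $N$, to finitely many rates. Define
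\[
\mu_a(m)=\sum_r a(r)A(r,m),\qquad G(a)=e^{-N}\prod_{t\in[N]}\mu_a(f_t).
\]
The relaxation maximizes the concave function $\log G$. A vector $\lambda\in\R^N_{\ge0}$ gives the integral weighting $a_\lambda(r)=|\{x\mid\lambda_x=r\}|$, and $\mu_{a_\lambda}(f_t)$ is then the $t$th column sum of $M(\lambda)$.

\begin{lemma}[Upper bound]\label{lem:upper}
If $M\in\R_{\ge0}^{N\times N}$ has at most $h$ distinct rows, or at most $h$ distinct columns, then
\[
\per M\le(e\sqrt N)^h\,e^{-N}\prod_t\sum_x M_{xt}.
\]
\end{lemma}

\begin{proof}
Let the distinct rows be $v_i$, with multiplicities $b_i$. Then $\per M=\big(\prod_i b_i!\big)\sum_z\prod_t v_{z(t),t}$, where $z$ ranges over the maps on $[N]$ that take each value $i$ exactly $b_i$ times. Each such $z$ contributes $\prod_i b_i^{b_i}\prod_t v_{z(t),t}$ to the expansion of $\prod_t\sum_i b_iv_{i,t}$. The bound $b!/b^b\le e\sqrt b\,e^{-b}$ now proves the first case.

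In the second case we may assume that no column is zero, and scale each column to have sum $1$. The row sums then have product at most $1$, by AM--GM. Apply the first case to the transpose.
\end{proof}

In the other direction we use a weak form of the van der Waerden bound. Appendix~\ref{app:lower} gives Gurvits's short proof of it \cite{Gur08}.

\begin{lemma}[Lower bound]\label{lem:lower}
If $M\in\R_{\ge0}^{N\times N}$ and $Q$ is doubly stochastic, then
\[
\log\per M\ge-N+\sum_{x,t}Q_{xt}\log\frac{M_{xt}}{Q_{xt}}.
\]
\end{lemma}

\paragraph{Grids of rates:} Normalizing a pseudo-distribution shifts its grid, so we try several offsets. We also thin the grid if it is finer than necessary. Let $\eta=d/n\le1$, and let $\gamma$ be the least integer power of $\rho$ with $\gamma\ge e^\eta$. Then $\gamma=\rho$ or $\gamma<e^{2\eta}$, and in both cases $\gamma\le e^2$. Put
\[
\theta_0=\frac{2\log n}{n},\qquad
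\Theta=\{\theta_0e^{\eta u}\le\theta_0\gamma\mid u\in\Z_{\ge0}\},\qquad
\Lambda_\theta=\{0\}\cup\{\theta\gamma^i\le n\mid i\in\Z_{\ge0}\}.
\]
We assume that $n$ exceeds a large constant, so that $1/n\le\theta\le n$ for all $\theta\in\Theta$. Bounded $n$ is handled in Section~\ref{sec:proof}.

\begin{lemma}[Discretization]\label{lem:grid}
Let $\bq\in\dsimplex$ and $\lambda=n\bq/\|\bq\|_1$. For some $\theta\in\Theta$ there is a weighting $a$ on $\Lambda_\theta$ with $G(a)\ge e^{-O(d+\log n)}G(a_\lambda)$.
\end{lemma}

\begin{proof}
We first choose $\theta$ so that $\Lambda_\theta$ meets $[e^{-2\eta}r,r]$ for every entry $r\ge\theta$ of $\lambda$. All entries are at most $n$, so any $\theta$ works if $\gamma<e^{2\eta}$. Otherwise $\gamma=\rho$. The ratios of nonzero entries of $\bq$ are powers of $\rho$, since an entry equal to $1$ would be the only nonzero one. So there is $\theta^*\in[\theta_0,\theta_0\gamma)$ such that each entry $r\ge\theta_0$ of $\lambda$ equals $\theta^*\gamma^i$ for some $i\in\Z_{\ge0}$. Take the largest $\theta\in\Theta$ with $\theta\le\theta^*$.

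Now move the unit weight of each entry $r$ onto $\Lambda_\theta$. If $r\ge\theta$, move it to a grid point $r'\in[e^{-2\eta}r,r]$, for which $A(r',m)\ge e^{-2\eta m}A(r,m)$. If $r<\theta$, put weight $r/\theta$ at $\theta$ and the rest at $0$. Then
\[
\frac r\theta A(\theta,m)+\Big(1-\frac r\theta\Big)A(0,m)\ge e^{-\theta m}A(r,m).
\]
For $m=0$ this is the convexity of $e^{-r}$, and for $m\ge1$ the first term is at least $e^{-\theta}r^m$. Hence $\mu_a(m)\ge e^{-(2\eta+\theta)m}\mu_{a_\lambda}(m)$ for all $m$. Multiply over $m=f_1,\dots,f_N$ and use $(2\eta+\theta)n=O(d+\log n)$.
\end{proof}

\section{Approximate PML algorithm}\label{sec:alg}

The algorithm solves the relaxation, reduces the number of rates in use, and rounds.

\begin{algorithm}[H]
\caption{ApproximatePML$(\phi,\bR)$}\label{alg:main}
\begin{algorithmic}[1]
\State For each $\theta\in\Theta$, maximize $G$ over the weightings on $\Lambda_\theta$, up to a factor $e$.
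\State Keep the offset $\theta$ and weighting $a$ with the largest value of $G$.
\State $\lambda=\sweep(\sparsify(a))$.
\State Return $\bq'=\lambda/(2n^2\theta)$.
\end{algorithmic}
\end{algorithm}

We give one lemma for each step. The first is a routine barrier method, analyzed in Appendix~\ref{app:solve}.

\begin{lemma}[Solving]\label{lem:solve}
If $|\Lambda_\theta|\le\ell$, a weighting on $\Lambda_\theta$ that maximizes $G$ up to a factor $e$ can be found deterministically in time $\otilde(\ell^2k^2)$.
\end{lemma}

\begin{lemma}[Sparsifying]\label{lem:sparse}
From a weighting $a$ on at most $\ell$ rates one can compute, in time $O(\ell k^3)$, a weighting $\sparsify(a)$ on at most $k+2$ of these rates with the same value of $G$.
\end{lemma}

\begin{proof}
While there are $k+3$ rates $r$ of positive weight, find a linear dependence among their vectors $(1,A(r,m_0),\dots,A(r,m_k))\in\R^{k+2}$ by Gaussian elimination. Shift the weights along it until one reaches zero. This preserves the total weight and every $\mu_a(m_j)$.
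\end{proof}

The main step is the following lemma.

\begin{lemma}[Rounding]\label{lem:round}
Let $a$ be a weighting on $s$ rates with $G(a)>0$. In time $O(s^2k)$, the procedure $\sweep(a)$ finds $\lambda\in\R_{\ge0}^N$, with entries among these rates, such that $\per M(\lambda)\ge(eN)^{-2s}G(a)$.
\end{lemma}

\subsection{Description and guarantees of sweep}\label{sec:sweep}

The procedure rests on a fact about matrices whose columns are confined to intervals. By \emph{moving} mass we mean decreasing one entry and increasing another in the same column by the same amount.

\begin{lemma}[Interval rounding]\label{lem:sweep}
Suppose that each column $t$ of a nonnegative $s\times N$ matrix has sum $1$ and is supported within an interval $I_t\subseteq[s]$. By moving total mass at most $s-1$ within these intervals, one can make all row sums integers.
\end{lemma}

\begin{proof}
For $i=1,\dots,s-1$ do the following. Let $\sigma$ be the current mass of rows $1,\dots,i$, and let $T=\{t\mid\min I_t\le i\}$. All of this mass lies in columns of $T$. These columns therefore have mass $|T|-\sigma\ge0$ in the rows after $i$. As $|T|$ is an integer, this is at least $\lceil\sigma\rceil-\sigma$. Move an amount $\lceil\sigma\rceil-\sigma<1$ of it to row $i$, taking the same fraction of every entry.

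The move is allowed: if $t\in T$ has mass in a row after $i$, then the interval $I_t$ contains $i$. It makes the mass of rows $1,\dots,i$ an integer, and later steps do not touch these rows. The total mass $N$ is an integer too, so at the end every row sum is an integer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $r_1<\dots<r_s$ be the rates and $a_i=a(r_i)$. Put
\[
W_{it}=\frac{A(r_i,f_t)}{\mu_a(f_t)},\qquad X_{it}=a_iW_{it},\qquad I_t=\{i\in[s]\mid W_{it}\ge N^{-2}\}.
\]
The columns of $X$ sum to $1$, so $\max_iW_{it}\ge1/N$ and $I_t$ is nonempty. It is an interval because $r\mapsto e^{-r}r^{f_t}$ is unimodal. The procedure is as follows.

\begin{algorithm}[H]
\caption{$\sweep(a)$}
\begin{algorithmic}[1]
\State In each column $t$ of $X$, move all mass outside $I_t$ to row $\min I_t$.
\State Apply Lemma~\ref{lem:sweep} to obtain a matrix $Y$ with integer row sums $b_1,\dots,b_s$.
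\State Return the vector $\lambda$ with $b_i$ entries equal to $r_i$, for each $i$.
\end{algorithmic}
\end{algorithm}

Columns with the same frequency stay equal, so we store only $k+1$ columns and the time is $O(s^2k)$. Line~1 moves at most $\sum_ia_iN^{-2}=1/N$ in each column. Lines 1 and 2 together thus move at most $s$, and
\begin{equation}\label{eq:moved}
\sum_{i,t}(Y_{it}-X_{it})_+\le s,\qquad\text{where }x_+=\max(x,0).
\end{equation}

Set $Q_{xt}=Y_{it}/b_i$ when $\lambda_x=r_i$. This matrix is doubly stochastic. Since $X_{it}+W_{it}=(a_i+1)W_{it}$, Lemma~\ref{lem:lower} gives
\begin{align*}
\log\per M(\lambda)&\ge-N+\sum_{i,t}Y_{it}\log\frac{b_i\,\mu_a(f_t)\,W_{it}}{Y_{it}}\\
&=\log G(a)+\sum_ib_i\log\frac{b_i}{a_i+1}-\sum_{i,t}Y_{it}\log\frac{Y_{it}}{X_{it}+W_{it}}.
\end{align*}
As $b\log(b/c)\ge b-c$, the first sum in the last line is at least $\sum_i(b_i-a_i-1)=-s$.

Consider a positive term of the second sum, and write $y=Y_{it}$ and $u=X_{it}+W_{it}$. Then $i\in I_t$, so $N^{-2}\le u<y\le1$. Therefore
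\[
y\log\frac yu=u\log\frac yu+(y-u)\log\frac yu\le(y-u)(1+2\log N).
\]
Since $y-u\le Y_{it}-X_{it}$, the second sum is at most $s(1+2\log N)$ by \eqref{eq:moved}. Altogether, $\log\per M(\lambda)\ge\log G(a)-2s\log(eN)$.
\end{proof}

\section{Proof of Main Result (Theorem~\ref{thm:main})}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\OPT$ be the maximum in the theorem, attained at $\bq^*$. The vector with $\sum_{j\ge1}\phi_j\le n$ nonzero entries, all equal to $1/(2n^2)$, lies in $\dsimplex$. After normalization it gives $\phi$ probability at least $n^{-n}$. Hence $\OPT\ge n^{-n}$, and for bounded $n$ this vector is a valid output. For large $n$ we run Algorithm~\ref{alg:main}.

Let $\ell=\max_{\theta\in\Theta}|\Lambda_\theta|$. If $\theta\gamma^i\in\Lambda_\theta$, then $\gamma^i\le n/\theta\le n^2$, so $\gamma^i/(2n^2)\in\bR$. Thus the nonzero entries of $\bq'$ lie in $\bR$, and
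\begin{equation}\label{eq:size}
\ell\le|\bR|+1,\qquad \ell\log\gamma=O(\log n).
\end{equation}

\emph{Approximation.} Let $\lambda^*=n\bq^*/\|\bq^*\|_1$. The matrix $M(\lambda^*)$ has at most $|\bR|+1$ distinct rows and at most $k+1$ distinct columns. The input to $\sweep$ has at most $\min(\ell,k+2)\le d+2$ rates. Recall also that $N\le2n^2$. Lemmas~\ref{lem:round}, \ref{lem:grid} and~\ref{lem:upper} give, in this order,
\[
\per M(\lambda)\ge e^{-O(d\log n)}G(a)\ge e^{-O(d\log n)}G(a_{\lambda^*})\ge e^{-O(d\log n)}\per M(\lambda^*).
\]
The right side is positive, so $S=\|\lambda\|_1>0$. By \eqref{eq:poisson},
\begin{equation}\label{eq:final}
e^{n-S}(S/n)^n\cdot\PP(\lambda/S,\phi)\ge e^{-O(d\log n)}\,\OPT .
\end{equation}
The inequality $x\le e^{x-1}$ at $x=S/n$ gives $e^{n-S}(S/n)^n\le1$. Since $\lambda/S=\bq'/\|\bq'\|_1$, this proves the approximation guarantee.

\emph{Feasibility.} The same inequality at $x=S/(2n)$ shows that the left side of \eqref{eq:final} is at most $2^ne^{-S/2}$. With $\OPT\ge n^{-n}$ and $d\le\sqrt{2n}$ we get, for large $n$,
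\[
S\le2n\log(2n)+O(d\log n)\le4n\log n\le2n^2\theta .
\]
So $\|\bq'\|_1\le1$, and $\bq'\in\dsimplex$.

\emph{Running time.} Since $\log\gamma\ge\eta$, we have $|\Theta|\le2(\log\gamma)/\eta$, and \eqref{eq:size} gives $|\Theta|\,\ell=\otilde(n/d)$. By Lemma~\ref{lem:solve}, the first two lines take time $\otilde(|\Theta|\,\ell^2k^2)=\otilde(\frac nd\ell k^2)$. The remaining lines take time $O(\ell k^3)$, which is within this bound because $k\le2n/d$.

Finally, $\ell=\otilde(\min(|\bR|,n/k))$. Indeed, $\ell\le|\bR|+1$ always holds. If $d=k$ then also $\ell=\otilde(n/k)$, and otherwise $|\bR|<k\le2n/k$. Adding $O(|\bR|)$ for reading $\bR$ gives the stated time.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

This argument is due to Gurvits \cite{Gur08}. By continuity we may assume that all entries of $M$ are positive. Let $\kappa=\exp\big(\sum_{x,t}Q_{xt}\log(M_{xt}/Q_{xt})\big)$. For positive $z$, weighted AM--GM applied to each factor gives
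\[
P_N(z):=\prod_x\sum_tM_{xt}z_t\ge\kappa\,z_1\cdots z_N .
\]
Define $P_{t-1}=\partial P_t/\partial z_t\big|_{z_t=0}$, so that $P_0=\per M$. Each $P_t$ is a form of degree $t$ in $z_1,\dots,z_t$ with all coefficients positive.

Call a polynomial \emph{stable} if it does not vanish when all variables have positive imaginary part. Unless the result is identically zero, stability is preserved by differentiation (Gauss--Lucas) and by giving a variable a real value (Hurwitz). Clearly $P_N$ is stable, and hence so is every $P_t$.

Fix $z_1,\dots,z_{t-1}>0$ and let $g(y)=P_t(z_1,\dots,z_{t-1},y)$. For $t\ge2$ this polynomial is stable with positive coefficients, so its roots are real and negative. Thus $g(y)=g(0)\prod_i(1+c_iy)$ with all $c_i>0$, and $g(y)\le g(0)\exp(y\,g'(0)/g(0))$ for $y>0$. Taking $y=g(0)/g'(0)$ shows that
\[
P_{t-1}(z_1,\dots,z_{t-1})=g'(0)\ge e^{-1}\inf_{y>0}g(y)/y .
\]
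This also holds for $t=1$, where $g(y)=g'(0)y$. By downward induction $P_t\ge e^{t-N}\kappa\,z_1\cdots z_t$ for positive $z$, and the case $t=0$ is the lemma. \qed

\section{Proof of Lemma~\ref{lem:solve}}\label{app:solve}

We use the following standard fact \cite[Section~4.1]{Nes04}. Let $h$ be a constant plus a sum of terms $-c\log\langle v,w\rangle$, where each $c\ge1$ and the vectors $v$ are nonnegative, nonzero, and include all coordinate vectors. Then $h$ is self-concordant on the open probability simplex. From any point $w$ there, the damped Newton method reaches a value at most $\min h+1$ in $O(1+h(w)-\min h)$ steps.

We may take $\ell=|\Lambda_\theta|$, which is $\otilde(n)$. Write $a=Nw$ with $w$ in the simplex. Let $w^*$ be optimal and let $\bar w$ be uniform. For $0\le j\le k$, let $v_j$ be the vector $(A(r,m_j))_{r\in\Lambda_\theta}$ scaled to have largest entry $1$. Define the nonnegative functions
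\[
\gap(w)=\log\frac{G(Nw^*)}{G(Nw)}=\sum_{j=0}^k\phi_j\log\frac{\langle v_j,w^*\rangle}{\langle v_j,w\rangle},\qquad
B(w)=-\sum_{j=0}^k\log\langle v_j,w\rangle-\sum_{i=1}^\ell\log w_i .
\]
In stage $\tau=0,1,\dots$ we run Newton's method on $h_\tau=(2^\tau/N)\gap+B$, which has the form above. The point $w^*$ enters only through an additive constant, so we need not know it. Stage $0$ starts at $\bar w$, and each later stage starts where the previous one ended.

Let $\nu=\ell+k+1$ and $H_\tau=2+\nu\log(2^{\tau+1}\ell)$. With $\delta=2^{-\tau-1}$, the point $(1-\delta)w^*+\delta\bar w$ has $\gap\le2N\delta$ and $B\le\nu\log(\ell/\delta)$. Hence $\min h_\tau\le H_\tau-1$, and stage $\tau$ ends with $h_\tau\le H_\tau$. It starts with $h_\tau\le2H_\tau$, because $h_0(\bar w)\le(\nu+1)\log\ell$ and $h_\tau\le2h_{\tau-1}$. It therefore takes $O(H_\tau)$ steps. At its end $\gap\le N2^{-\tau}H_\tau$, which is at most $1$ after $O(\log n)$ stages. In total there are $\otilde(\ell+k)$ steps.

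Each step solves $O(1)$ linear systems in the Hessian, which is a positive diagonal matrix plus $k+1$ positive semidefinite terms of rank one. This takes time $O(\ell k\min(\ell,k))$, by Gaussian elimination if $\ell\le k$ and by the Woodbury identity otherwise. The total time is $\otilde(\ell^2k^2)$. \qed

\end{document}
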